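# On the best choice of 2d directions in dimension d: the octahedron has the largest Gaussian maximum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the maximum of the scalar products of a standard Gaussian vector with $2d$ unit vectors of $\mathbb R^d$. We prove that, for every $d\ge2$, this maximum is stochastically largest when the vectors form a regular octahedron (cross-polytope), and only then. No symmetry is assumed. This answers, for population size $\lambda=2d$, a question of Gelly, Mary and Teytaud on the best form of isotropy. On the sphere function, a randomly rotated octahedron has the best convergence rate among all rotation-invariant samplings, both for the $(1+\lambda)$-ES with perfect step size and for the $(1,\lambda)$-ES with step size proportional to the distance to the optimum. The same inequality solves three extremal problems in every dimension. The biorthogonal code is the best equal-energy code with $2d$ words in $\mathbb R^d$ for the Gaussian channel, at every signal-to-noise ratio. The octahedron has the largest mean width among convex hulls of $2d$ points of a ball. The cube has the least surface area among convex polytopes of given volume with at most $2d$ facets.

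## 1 Introduction: are spherical codes the best choice?

Gelly, Mary and Teytaud [5] observed that an evolution strategy (ES) can be isotropic without drawing its $\lambda$ directions independently. It can, for instance, apply one random rotation to a fixed set of unit vectors. They proved that an equilateral triangle beats independent sampling, and that for each $\lambda\geq2$ some unspecified set does. Their experiments favoured the simplex ($\lambda=d+1$) and the octahedron ($\lambda=2d$), and they asked whether such spherical codes are the best choice. Mirrored sampling [1] and mirrored orthogonal sampling [14] later put related ideas into practice.

The simplex is now understood. Mulgund [8, 9] showed that the Gaussian maximum $\max_i\langle G,u_i\rangle$ of $\lambda$ unit vectors is stochastically dominated by that of the regular simplex. This settled the weak simplex conjecture of coding theory and the simplex mean width conjecture. The version for spherical caps is in [15]. But a regular simplex needs dimension $\lambda-1$, and [9, Section 7] lists the case of smaller dimensions as open.

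Less was known for $\lambda=2d$. The case $d=2$ is elementary, and $d=3$ follows from Fejes Tóth's moment theorem [3]. In all dimensions, the octahedron is the best (i) among *centrally symmetric* sets, by the inequality of Khatri and Šidák [6, 13], and (ii) for criteria built from *pairs* of points, such as the minimal angle [11] or completely monotonic energies [2]. Neither fact answers the question. The maximum depends on all the points jointly, and symmetry cannot be taken for granted, since for $3\le\lambda\le d+1$ the optimum is not symmetric.

Two questions therefore remain: (1) is the octahedron the best among *all* sets of $2d$ directions, and (2) does it give the best convergence rate? We answer (1) positively for the whole distribution of the Gaussian maximum, and (2) positively on the sphere function for two standard step-size rules. We know of no earlier proof for $d\ge4$, either of these results or of their consequences for codes and polytopes.

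Section 2 proves a sharp inequality for log-concave functions of one variable. Section 3 applies it to the marginals of an optimal configuration and obtains the main result, Theorem 2. Section 4 draws the consequences for evolution strategies, codes and polytopes.

Throughout, $d\ge2$ and $[a]^+=\max(a,0)$. The vector $G$ is standard Gaussian in $\mathbb R^d$, with density $\varphi_d$, and $\varphi=\varphi_1$. An *octahedron* is a set $\{\pm e_1,\dots,\pm e_d\}$, where $e_1,\dots,e_d$ is any orthonormal basis.

## 2 If there is only one coordinate

Fix a continuous even weight $w:\mathbb R\to(0,\infty)$ which is non-increasing on $[0,\infty)$. Assume that $\int_{-1}^1w=1$ and that $\int e^{cx}w(x)\,dx<\infty$ for all real $c$. For a function $h\ge0$ on $(-\infty,1]$, put

$$M(h)=\int_{-\infty}^1 hw,\qquad I(h)=\int_{-\infty}^1x(x+1)\,h(x)w(x)\,dx,\qquad \tau=\int_{-1}^1x^2w(x)\,dx .$$

If $h(1)=1$, the probability density $hw/M(h)$ takes the value $w(1)/M(h)$ at its right endpoint. The next theorem bounds the mean of $x(x+1)$ from below in terms of this value.

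**Theorem 1 (a heavy endpoint has a price).** *Let $h$ be bounded and log-concave on $(-\infty,1]$, with $h(1)=1$ and $M(h)>0$. Then*

$$I(h)\ \ge\ \tau\,M(h)\,\bigl(2-M(h)\bigr), \tag{1}$$

*with equality only if $h=\mathbb 1_{[-1,1]}$ almost everywhere.*

**Proof.** Inequality (1) says that

$$J(h):=I(h)/\tau-1+(M(h)-1)^2\ \ge\ 0 .$$

We first reduce to the truncated exponentials

$$h_{a,c}(x)=e^{c(1-x)}\,\mathbb 1_{[a,1]}(x),\qquad a\in[-\infty,0],\quad c\in\mathbb R .$$

Reductions of this kind are classical (see e.g. [4]). We give the argument because we need $a\le0$.

*Step 1: there are $a,c$ with $M(h_{a,c})=M(h)$ and $I(h_{a,c})\le I(h)$, the inequality being strict unless $h=h_{a,c}$ a.e.*

The mass $M(h_{a,c})$ is continuous in $(a,c)$, and it increases strictly from $0$ to $\infty$ with $c$. So there is a unique $c(a)$ for which it equals $M(h)$, and $c(a)$ is continuous on $[-\infty,0]$. Write $h_a=h_{a,c(a)}$ and

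$$D(a)=\int x\,(h-h_a)\,w .$$

The function $D$ is continuous on $[-\infty,0]$.

On $[a,1]$, the function $\ln(h/h_a)$ is concave and vanishes at $1$. Hence there is $x_a\in[a,1]$ such that $h\le h_a$ on $(a,x_a)$ and $h\ge h_a$ on $(x_a,1]$. To the left of $a$ we have $h\ge0=h_a$.

If $h=h_{-\infty}$ a.e., there is nothing to prove. Otherwise the equality of the masses shows that $x_{-\infty}$ is finite and that

$$D(-\infty)=\int(x-x_{-\infty})(h-h_{-\infty})\,w>0 .$$

If $D(0)\ge0$, take $a=0$. If $D(0)<0$, take a finite $a<0$ with $D(a)=0$. Using the equality of the masses again,

$$I(h)-I(h_a)=\int(x-a)(x-x_a)(h-h_a)\,w+(1+a+x_a)\,D(a).$$

The integrand is non-negative, and so is the last term for both choices of $a$. The integral is positive unless $h=h_a$ a.e. This proves Step 1.

It remains to show that $J(h_{a,c})>0$ unless $(a,c)=(-1,0)$.

*Step 2: moments of the weight.* Let $s$ be a random variable with the non-increasing density $p=2w$ on $[0,1]$. Then $Es^2=\tau$ and $w(1)\le\frac12$.

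**Lemma.** *We have $\tau\le\frac13$. Moreover, for $b\in[0,1]$, $\alpha=P(s>b)$ and $\beta=1-\alpha$,*

$$E[s^2;\,s\le b]\le\beta^2\tau,\qquad E[s(1-s);\,s>b]\ge\tfrac12\alpha^2\tau . \tag{2}$$

To prove the lemma, note that $\frac13-x^2$ and $x-\frac32x^2$ both have integral zero on $[0,1]$ and change sign once, from positive to negative. Their integrals against $p$ are therefore non-negative. This gives $\tau\le\frac13$ and $Es\ge\frac32\tau$.

The quantile function $Q$ of $s$ is convex with $Q(0)=0$, so $Q(\beta r)\le\beta Q(r)$. Hence

$$E[s^2;s\le b]=\beta\int_0^1Q(\beta r)^2dr\le\beta^3\tau\le\beta^2\tau .$$

Finally, let $\Delta(b)=E[s(1-s);s>b]-\frac12\tau\alpha(b)^2$. Then

$$\Delta'(b)=p(b)(1-b)\Bigl(\tau\,\frac{\alpha(b)}{1-b}-b\Bigr).$$

The last factor is decreasing, because $\alpha(b)/(1-b)$ is the average of $p$ over $[b,1]$. So $\Delta$ attains its minimum at an endpoint. Since $\Delta(1)=0$ and $\Delta(0)=Es-\frac32\tau\ge0$, the lemma follows.

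*Step 3: the case $c\le0$.* Write $k=-c$ and $\varepsilon=e^{-k}\in(0,1]$. Let $M_1,I_1,J_1$ be the values of $M,I,J$ at $h_{-1,c}$. Pairing $x=s$ with $x=-s$ gives

$$M_1=\varepsilon\,E\cosh ks\in[\varepsilon,1],\qquad I_1=\varepsilon\,E\bigl[s^2\cosh ks+s\sinh ks\bigr].$$

By concavity, $\tanh ks\ge s\tanh k$. The increasing functions $s^2$ and $\cosh ks$ have non-negative covariance. Hence $I_1\ge(1+\tanh k)\,\tau M_1$. Since $1-\tanh k=2\varepsilon^2/(1+\varepsilon^2)\le\varepsilon\le M_1$, we get

$$J_1\ \ge\ M_1\Bigl(M_1-\frac{2\varepsilon^2}{1+\varepsilon^2}\Bigr)\ \ge\ \frac{\varepsilon^2(1-\varepsilon)^2}{1+\varepsilon^2}\ \ge\ \tfrac12\varepsilon^2(1-\varepsilon)^2 .$$

This settles $a=-1$.

If $-1<a\le0$, removing $(-1,a)$ from the support increases $I$, because $x(x+1)<0$ there. It also decreases $M$, which was at most $1$. So $J(h_{a,c})>J_1\geq0$.

If $a<-1$, let $y>0$ be the mass of $h_{a,c}w$ to the left of $-1$. On that half-line, $h_{a,c}w\le\varepsilon^2/2$ and $x(x+1)\ge|x+1|$. The integral of $|x+1|$ is smallest when the mass is packed next to $-1$ at the maximal density, so this half-line contributes at least $y^2/\varepsilon^2$ to $I$. Also,

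$$(M_1+y-1)^2\ge(M_1-1)^2-2y(1-\varepsilon).$$

With $\tau\le\frac13$ we obtain

$$J(h_{a,c})\ \ge\ \tfrac12\varepsilon^2(1-\varepsilon)^2-2y(1-\varepsilon)+\frac{3y^2}{\varepsilon^2}
=\tfrac16\varepsilon^2(1-\varepsilon)^2+3\Bigl(\frac y\varepsilon-\frac{\varepsilon(1-\varepsilon)}3\Bigr)^2>0 .$$

*Step 4: the case $c>0$.* We have $M(h_{-1,c})\ge1$, and extending the support to the left of $-1$ increases both $I$ and $M$. So it suffices to treat $a=-b$ with $b\in[0,1]$. Take $\alpha,\beta$ as in the lemma and put $z=e^c-1>0$. Pairing $\pm s$ for $s\le b$ gives

$$M=E\bigl[e^c\cosh cs;\,s\le b\bigr]+\tfrac12E\bigl[e^{c(1-s)};\,s>b\bigr]\ \ge\ 1+\beta z-\tfrac\alpha2 ,$$

$$I=E\bigl[e^c(s^2\cosh cs-s\sinh cs);\,s\le b\bigr]+\tfrac12E\bigl[e^{c(1-s)}s(1+s);\,s>b\bigr].$$

Now $\cosh cs\ge1$, $\sinh cs\le s\sinh c$, $e^c(1-\sinh c)=1-z^2/2$ and $e^{c(1-s)}\geq1$. Together with (2), these give

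$$I\ \ge\ \tau-\tfrac12z^2E[s^2;s\le b]+\tfrac12E[s(1-s);s>b]\ \ge\ \tau\Bigl(1-\tfrac12(\beta z)^2+\tfrac14\alpha^2\Bigr). \tag{3}$$

Therefore

$$J(h_{a,c})\ \ge\ \bigl(\tfrac\alpha2\bigr)^2+\bigl([\beta z-\tfrac\alpha2]^+\bigr)^2-\tfrac12(\beta z)^2\ \ge\ 0, \tag{4}$$

where the last step is $A^2+B^2\ge\frac12(A+B)^2$. If $b<1$, the first inequality of (3) is strict. If $b=1$, the middle expression in (4) equals $z^2/2$. In both cases $J(h_{a,c})>0$. □

## 3 If there are at least 2d directions

Let $Z(t)=\int_{-t}^t\varphi$. For an octahedron, the Gaussian maximum is at most $t$ with probability $Z(t)^d$. For any centrally symmetric set of $\lambda$ unit vectors, the Khatri–Šidák inequality bounds this probability from below by $Z(t)^{\lambda/2}$. We show that symmetry is unnecessary as soon as $\lambda\ge2d$.

**Theorem 2 (the octahedron is the best).** *Let $\lambda\ge2d$, let $u_1,\dots,u_\lambda$ be unit vectors of $\mathbb R^d$, and let $t>0$. Then*

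$$P\Bigl(\max_i\langle G,u_i\rangle\le t\Bigr)\ \ge\ Z(t)^{\lambda/2}. \tag{5}$$

*Equality holds if and only if $\lambda=2d$ and the $u_i$ form an octahedron.*

**Proof.** For a list $U=(u_1,\dots,u_\lambda)$ of unit vectors, let

$$K(U)=\{x:\langle x,u_i\rangle\le1\text{ for all }i\},\qquad F_U(t)=\int_{tK(U)}\varphi_d .$$

Thus $F_U(t)$ is the left side of (5). It is continuous in $(U,t)$ by dominated convergence. By compactness, $F_*(t)=\min_UF_U(t)$ exists and is continuous. Every $K(U)$ contains the unit ball, so $F_*>0$ and $F_*(t)\to1$ as $t\to\infty$.

We will bound the logarithmic derivative of $F_U$ at an optimal $U$, and then integrate from infinity. In Steps 1 to 3, $t$ is fixed and $U$ minimizes $F_U(t)$.

Let $u_1,\dots,u_N$, with $N\le\lambda$, be the distinct vectors of $U$. Write $K=tK(U)$ and $A_i=K\cap\{\langle x,u_i\rangle=t\}$. The point $tu_i$ satisfies all the other constraints strictly, so $A_i$ is a facet. Put

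$$q_i=\frac1{F_U(t)}\int_{A_i}\varphi_d>0,\qquad S=\sum_{i=1}^Nq_i,\qquad q=\frac{\varphi(t)}{Z(t)},$$

where integrals over facets are taken with respect to $(d-1)$-dimensional volume. Let $Y$ have the law of $G$ conditioned on $G\in K$, and let $Y_i=\langle Y,u_i\rangle$.

*Step 1: the first two moments of $Y$.* We claim that

$$EY=-\sum_iq_iu_i,\qquad E\,YY^T=\mathrm{Id}-t\sum_iq_iu_iu_i^T. \tag{6}$$

We first show that the Gaussian centroid of $A_i$ is $tu_i$. This is the Gaussian form of Lindelöf's condition for extremal polyhedra [7].

Take a unit vector $e\perp u_i$. Replace $u_i$, and its copies in $U$, by $(u_i+\eta e)/\sqrt{1+\eta^2}$. If $L$ is the intersection of the other half-spaces, the new value of $F_U(t)$ is

$$\int_{u_i^\perp}\varphi_{d-1}(y)\int_{-\infty}^{\,t\sqrt{1+\eta^2}-\eta\langle y,e\rangle}\mathbb 1_L(y+ru_i)\,\varphi(r)\,dr\,dy .$$

The bounding hyperplanes are distinct, so $y+tu_i\notin\partial L$ for almost every $y$. The difference quotients of the inner integral at $\eta=0$ are bounded by $t+\|y\|$. By dominated convergence, the derivative at $\eta=0$ exists and equals $-\int_{A_i}\langle x,e\rangle\varphi_d$. It vanishes by minimality. Since $\langle x,u_i\rangle=t$ on $A_i$, this gives

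$$\int_{A_i}x\,\varphi_d(x)=F_U(t)\,q_i\,t\,u_i. \tag{7}$$

We now apply the divergence theorem on $K$. The Gaussian decay allows this even when $K$ is unbounded. Since $\nabla\varphi_d=-x\varphi_d$,

$$-\int_Kx\,\varphi_d=\sum_iu_i\int_{A_i}\varphi_d,\qquad \int_K(\mathrm{Id}-xx^T)\,\varphi_d=\sum_iu_i\int_{A_i}x^T\varphi_d .$$

With (7), these identities give (6).

*Step 2: a lower bound for each direction.* For $r\le t$, let

$$g_i(r)=\int_{u_i^\perp}\mathbb 1_K(y+ru_i)\,\varphi_{d-1}(y)\,dy .$$

Prékopa's theorem [10] states that marginals of log-concave functions are log-concave, so $g_i$ is log-concave. The density of $Y_i$ is $\varphi g_i/F_U(t)$ on $(-\infty,t]$, and its value at $t$ is $q_i$.

Apply Theorem 1 with $w(x)=t\varphi(tx)/Z(t)$ and $h_i(x)=g_i(tx)/g_i(t)$. Then

$$M(h_i)=\frac q{q_i},\qquad \frac{I(h_i)}{M(h_i)}=\frac{E[Y_i(Y_i+t)]}{t^2},\qquad \tau=\frac{1-2tq}{t^2}.$$

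The last formula is an integration by parts, and it shows that $1-2tq>0$. Inequality (1) becomes

$$q_i\,E[Y_i(Y_i+t)]\ \ge\ (1-2tq)(2q_i-q). \tag{8}$$

*Step 3: an upper bound for the sum.* By (6),

$$E[Y_i(Y_i+t)]=1-t\sum_jq_j\bigl(\langle u_i,u_j\rangle^2+\langle u_i,u_j\rangle\bigr).$$

The polynomial $x^2+x$ that appears here is the one used in the linear programming proof of Rankin's bound [11], and we exploit it in the same way. The symmetric $d\times d$ matrix $B=\sum_iq_iu_iu_i^T$ has trace $S$. So $\operatorname{tr}B^2\ge S^2/d$, with equality only if $B=(S/d)\,\mathrm{Id}$. Hence

$$\sum_iq_iE[Y_i(Y_i+t)]=S-t\operatorname{tr}B^2-t\Bigl\|\sum_iq_iu_i\Bigr\|^2\ \le\ S\Bigl(1-\frac{tS}d\Bigr). \tag{9}$$

Summing (8) and comparing with (9),

$$(1-2tq)(2S-Nq)\ \le\ S\Bigl(1-\frac{tS}d\Bigr). \tag{10}$$

Suppose that $S>\lambda q$. Since $N\le\lambda$, the left side of (10) is then larger than $(1-2tq)S$. Since $\lambda\ge2d$, the right side is smaller than $(1-2tq)S$. This is impossible, so $S\le\lambda q$.

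The function $F_U(r)=\int_{K(U)}r^d\varphi_d(rx)\,dx$ is differentiable for $r>0$. Differentiating it and taking the trace in (6), we conclude that

$$\frac{F_U'(t)}{F_U(t)}=\frac{d-E\|Y\|^2}t=S\ \le\ \lambda q=\frac\lambda2\,\frac{Z'(t)}{Z(t)} . \tag{11}$$

*Step 4: letting $t$ vary.* Put $H=\ln F_*-\frac\lambda2\ln Z$. Given $t$, choose $U$ optimal at $t$. Then $F_*\le F_U$ everywhere, with equality at $t$. By (11),

$$\limsup_{\delta\downarrow0}\frac{H(t+\delta)-H(t)}\delta\le0 .$$

A continuous function with this property at every point is non-increasing. Since $H(t)\to0$ as $t\to\infty$, we get $H\ge0$, which is (5).

*Step 5: equality.* An octahedron gives equality. Conversely, suppose that $U$ gives equality at some $t>0$. By (5), $U$ is optimal at $t$, and $F_U/Z^{\lambda/2}$ has a minimum at $t$. So $S=\lambda q$ in (11).

The left side of (10) is then at least $(1-2tq)S$, and the right side is at most $(1-2tq)S$. It follows that $N=\lambda=2d$, that (9) is an equality, and that (8) is an equality for every $i$. Hence $B=2q\,\mathrm{Id}$ and, by Theorem 1, $h_i=\mathbb 1_{[-1,1]}$ a.e. In particular $q_i=q$.

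The convex set $K$ has non-empty interior and has no mass in $\{\langle x,u_i\rangle<-t\}$, so it does not meet this open half-space. The point $-tu_i\in K$ is therefore a boundary point. So $\langle-tu_i,u_j\rangle=t$ for some $j$, that is, $u_j=-u_i$.

Thus $U$ consists of $d$ pairs $\pm e_1,\dots,\pm e_d$. The identity $B=2q\,\mathrm{Id}$ reads $\sum_ke_ke_k^T=\mathrm{Id}$, so the $e_k$ are orthonormal. □

## 4 Evolution strategies, codes and polytopes with 2d directions

From now on $\lambda=2d$. Let $\theta=G/\|G\|$, which is uniform on the unit sphere and independent of $\|G\|$. Put $m_U=\max_i\langle\theta,u_i\rangle$, and write $m_{\rm oct}$ when $U$ is an octahedron. Note that $m_{\rm oct}>0$.

For $k>0$,

$$E\|G\|^k\cdot E\bigl([m_U]^+\bigr)^k=\int_0^\infty kt^{k-1}\bigl(1-F_U(t)\bigr)\,dt .$$

Theorem 2 therefore gives

$$E\bigl([m_U]^+\bigr)^k\le E\,m_{\rm oct}^k\quad\text{for all }k>0,\text{ strictly unless $U$ is an octahedron.} \tag{12}$$

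### 4.1 Octahedron sampling wins

An *isotropic sampling* is a random list $V=(v_1,\dots,v_\lambda)$ of unit vectors whose joint law is invariant under rotations. Independent sampling, randomly rotated stratifications and the antithetic schemes of [5] are examples. *Octahedron sampling* applies a uniform random rotation to an octahedron.

At epoch $n$, a new independent copy of $V$ is drawn, and the offspring are the points $X_n+\sigma_iv_i$. The $(1,\lambda)$-ES takes the best offspring as $X_{n+1}$. The $(1+\lambda)$-ES keeps $X_n$ instead if no offspring is better. On the sphere function $x\mapsto\|x\|^2$, we measure the convergence rate by

$$R=E\bigl[-\ln(\|X_{n+1}\|/\|X_n\|)\bigr].$$

**Theorem 3 (octahedron sampling wins).** *Let $\lambda=2d$. Among all isotropic samplings, octahedron sampling maximizes each of the following:*

1. *the rate $R$ of the $(1+\lambda)$-ES with perfect step size, where $\sigma_i\ge0$ minimizes $\|X_n+\sigma_iv_i\|$;*
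2. *the rate $R$ of the $(1,\lambda)$-ES with $\sigma_i=\sigma\|X_n\|$, for any fixed $\sigma>0$;*
3. *for any $t>0$, the probability that the best offspring improves a non-constant linear fitness by more than $t$, when the offspring share one step size that is independent of $V$ and distributed as $\|G\|$ (so that each mutation is standard Gaussian).*

*In each case, every optimal sampling is almost surely an octahedron.*

**Proof.** Let $e$ be the unit vector of steepest descent at $X_n$, and let $m=\max_i\langle e,v_i\rangle$. By rotation invariance, $m$ has the law of $m_V$, with $\theta$ independent of $V$.

In case 1, $\|X_{n+1}\|^2/\|X_n\|^2=1-([m]^+)^2$. So

$$R=\sum_{k\ge1}\frac{E([m]^+)^{2k}}{2k}.$$

In case 2, $\|X_{n+1}\|^2/\|X_n\|^2=1-2\sigma m+\sigma^2$. With $\kappa=2\sigma/(1+\sigma^2)\le1$, this gives

$$R\le-\tfrac12\ln(1+\sigma^2)+\sum_{k\ge1}\frac{\kappa^k\,E([m]^+)^k}{2k},$$

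with equality for octahedron sampling.

Both series have positive coefficients. They converge for the octahedron, because $\ln(1-m_{\rm oct})$ is integrable when $d\ge2$. Applying (12) conditionally on $V$ proves both cases, including uniqueness.

In case 3, the improvement is a positive constant times a variable distributed as $\max_i\langle G,v_i\rangle$, with $G$ independent of $V$. Apply Theorem 2 conditionally on $V$. □

### 4.2 Biorthogonal codes win

One of $2d$ equally likely words $\rho u_1,\dots,\rho u_{2d}$ is sent, where the $u_i$ are unit vectors of $\mathbb R^d$ and $\rho>0$. The receiver observes this word plus $G$ and decodes by maximum likelihood. The code is called *biorthogonal* when the $u_i$ form an octahedron.

**Theorem 4 (biorthogonal codes win).** *For every $\rho>0$, the biorthogonal codes, and only they, minimize the average error probability among these equal-energy codes.*

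**Proof.** The probability of correct decoding is

$$\frac1{2d}\int\max_i\varphi_d(x-\rho u_i)\,dx=\frac{e^{-\rho^2/2}}{2d}\int_{\mathbb R}\rho e^{\rho t}\,P\Bigl(\max_i\langle G,u_i\rangle>t\Bigr)dt .$$

For $t\le0$, the octahedron makes the last probability equal to $1$. For $t>0$, it is the only maximizer by Theorem 2. □

### 4.3 The octahedron and the cube win among polytopes

**Theorem 5 (mean width, volume and surface area).**

1. *Among convex hulls of $2d$ points of the unit ball of $\mathbb R^d$, the mean width is largest exactly when the points form an octahedron.*
2. *For any $2d$ unit vectors, $\operatorname{vol}K(U)\ge2^d$, with equality only if $K(U)$ is a cube.*
3. *Every $d$-dimensional convex polytope $C$ with at most $2d$ facets satisfies*
$$\operatorname{area}(\partial C)\ \ge\ 2d\,(\operatorname{vol}C)^{(d-1)/d},$$
*with equality only for cubes.*

**Proof.** *Part 1.* Write the points as $r_iu_i$, with $0\le r_i\le1$ and $\|u_i\|=1$. By (12), the mean width satisfies

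$$2E\max_ir_i\langle\theta,u_i\rangle\le2E[m_U]^+\le2E\,m_{\rm oct}.$$

Equality forces $U$ to be an octahedron, and then every $r_i$ to equal $1$.

*Part 2.* After rescaling, (5) reads

$$\int_{K(U)}e^{-t^2\|x\|^2/2}dx\ \ge\ \int_{[-1,1]^d}e^{-t^2\|x\|^2/2}dx . \tag{13}$$

Letting $t\to0$ gives the inequality.

Suppose that $\operatorname{vol}K(U)=2^d$. Then $K(U)$ is bounded and $U$ minimizes the volume. Let $Y$ be uniform on $K(U)$. Comparing the terms in $t^2$ in (13) gives $E\|Y\|^2\le d/3$.

Let $A_1,\dots,A_N$ be the facets, and put $q_i=\operatorname{area}(A_i)/2^d$ and $Y_i=\langle Y,u_i\rangle$. Step 1 in the proof of Theorem 2 applies with $t=1$ and a constant density, since the perturbed polytopes stay in a fixed ball. It shows that $u_i$ is the centroid of $A_i$. The divergence theorem now gives

$$\sum_iq_iu_i=0,\qquad \sum_iq_iu_iu_i^T=\mathrm{Id},\qquad\text{and hence}\quad\sum_iq_i=d .$$

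Let $h_i(r)$ be the area of the section $K(U)\cap\{\langle x,u_i\rangle=r\}$ divided by that of $A_i$. It is log-concave and has bounded support. Apply Theorem 1 with a weight equal to $\frac12$ on a symmetric interval containing this support. Then $\tau=\frac13$ and $M(h_i)=1/(2q_i)$, so

$$E\|Y\|^2=\sum_iq_iE[Y_i(Y_i+1)]\ \ge\ \tfrac13\sum_i\bigl(2q_i-\tfrac12\bigr)=\tfrac13\bigl(2d-\tfrac N2\bigr)\ \ge\ \tfrac d3 .$$

Equality must hold throughout. Therefore $N=2d$, $h_i=\mathbb 1_{[-1,1]}$ a.e., and $q_i=\frac12$. As in Step 5 of that proof, $U$ is an octahedron, so $K(U)$ is a cube.

*Part 3.* This is the classical reduction to circumscribed polytopes. Let $U$ list the outer unit normals of the facets of $C$, with repetitions if necessary. Then $K(U)$ is bounded, and its support function equals $1$ at each $u_i$. So the mixed volume $V_1(C,K(U))$ equals $\operatorname{area}(\partial C)/d$.

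Minkowski's first inequality [12, Section 7.2] states that

$$V_1(C,K)^d\ge(\operatorname{vol}C)^{d-1}\operatorname{vol}K$$

for convex bodies $C$ and $K$ with non-empty interior, with equality only if they are homothetic. Combining it with part 2 gives the claim. □

## 5 Conclusion

In every dimension, (i) the octahedron has the stochastically largest Gaussian maximum among all sets of $2d$ directions, and (ii) it is the best isotropic sampling of size $2d$ in the three settings of Theorem 3. In those settings, no stratification and no other antithetic scheme can improve on it. The same inequality identifies the optimal equal-energy code with $2d$ words and solves the isoperimetric problem for convex polytopes with $2d$ facets.

One limitation is that Theorem 2 averages over the length of $G$. We have not shown that the octahedron maximizes $P(m_U>c)$ for each fixed $c$, that is, the area covered by $2d$ caps of each given radius. For this reason, Theorem 3 covers the perfect step size used in the experiments of [5], but not the $(1+\lambda)$-ES with a prescribed step size, which is the setting of Theorems 3 to 5 there. A second limitation is that only the best offspring is selected, so recombination is not treated.

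The population size also matters. For $\lambda>2d$, inequality (5) is never an equality, and for $d+2\le\lambda<2d$ our argument does not identify the optimum. In the latter range, are unions of regular simplices in orthogonal subspaces the best choice? They would interpolate between the simplex and the octahedron.
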